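# Adaptive Bound Optimization on Arbitrary Convex Sets with Shuffled Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** McMahan and Streeter gave online algorithms that compete, on hyperrectangles and ellipsoids, with the bound of the best diagonal or full-matrix regularizer in hindsight. They asked for extensions to arbitrary feasible sets and to richer families of regularizers. We obtain both for linear prediction with adversarial losses, provided the features arrive in random order. On every compact convex set, one algorithm comes within an absolute constant of the bound of the best strongly convex regularizer, in any norm. Against the Rademacher complexity of the data, the optimal ratio is $\Theta(\log T)$. On every polytope with $m$ inequalities, per-facet learning rates give a polylogarithmic ratio in polynomial time. Without shuffling, some such polytopes force a ratio of $\exp(\Omega(\sqrt{\log m}))$, even against quadratic regularizers.

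## 1 Introduction

We study online linear prediction over a compact convex set $\mathcal F\subseteq\mathbb R^n$. An adversary fixes hidden feature vectors $b_1,\dots,b_T$, which are presented in a uniformly random order $i_1,\dots,i_T$. On round $t$ the learner sees $a_t=b_{i_t}$ and picks $x_t\in\mathcal F$. It is then shown a convex 1-Lipschitz function $\ell_t:\mathbb R\to\mathbb R$. Its performance is measured by
$$\mathrm{Regret}=\sum_{t=1}^T\ell_t(a_t\cdot x_t)-\min_{x\in\mathcal F}\sum_{t=1}^T\ell_t(a_t\cdot x).$$
Only the features are shuffled. We write $\mathrm{Regret}^*$ for the supremum of the regret over all loss sequences, taken after the order and the learner's random bits are fixed. The model includes i.i.d. features from an unknown distribution. We assume $T\ge2$ and, after a translation, $0\in\mathcal F$.

McMahan and Streeter (2010) proposed judging an algorithm against the best regret bound that could have been obtained with advance knowledge of the data. For quadratic regularizers this post-hoc bound is
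$$B_{\rm quad}=\inf_{Q\succ0}\Big(\tfrac12\max_{y\in\mathcal F-\mathcal F}y^\top Qy+\sum_{t=1}^T a_t^\top Q^{-1}a_t\Big).$$
They achieved ratio $\sqrt2$ on ellipsoids, and on hyperrectangles when $Q$ is diagonal. They left open arbitrary feasible sets and richer families of regularizers. We address both with the benchmark
$$B^*=\inf_{\|\cdot\|,\,\psi}\Big(\max_{\mathcal F}\psi-\min_{\mathcal F}\psi+\sum_{t=1}^T\|a_t\|_*^2\Big)\le B_{\rm quad}.$$
The infimum is over all norms and all continuous $\psi$ that are 1-strongly convex on $\mathcal F$ in that norm.

**Theorem 1.** *There is an absolute constant $C$ and an algorithm, given only $\mathcal F$, such that for every compact convex $\mathcal F$ and every data set,*
$$\mathbb E[\mathrm{Regret}^*]\le C\,B^*.$$

There is no additive term, and the ratio depends on neither $n$ nor $T$.

Our setting differs from that of McMahan and Streeter in three ways. The features are shuffled. The learner sees a feature before predicting, as it does in their motivating applications. Finally, the benchmark is evaluated on features rather than gradients; the two agree when the loss derivatives are $\pm1$. Theorem 4 shows that in their original setting no constant ratio is possible.

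### 1.1 Re-solving the post-hoc problem

A regularizer fitted to past features may be useless for the next one, especially when $n>T$. We therefore solve the post-hoc problem afresh on each round, with the current feature included, and use only the part of the solution that concerns that feature. By symmetry, this part has average cost.

The difficulty is that solutions from different rounds need not fit together. For general sets we connect them by decoding: an expert is named by a vector on a fixed pool of old examples, and each new solution interprets that name. For polytopes we average dual solutions of linear programs over random subsamples, and show that these averages change slowly.

### 1.2 The cost of bounding by norm balls

Let $\mathcal F=\{x:\|x\|_\infty\le1,\ \|x\|_1\le s\}$. Suppose, as in McMahan and Streeter's example, that feature $j$ equals 1 with probability $j^{-\alpha}$ and is otherwise 0, for a fixed $\alpha\in(1,2)$. For large $T$, the enclosing cube gives a bound of order $n^{1-\alpha/2}\sqrt T$, and the enclosing Euclidean ball gives $\sqrt{sT}$. The choice $Q_{jj}=\sqrt T\min(j,s)^{-\alpha/2}$ gives $O(s^{1-\alpha/2}\sqrt T)$.

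If the features are instead dense sign vectors, the enclosing ball gives $\sqrt{snT}$, while a $p$-norm regularizer gives $O(s\sqrt{T\log n})$. The right regularizer thus depends jointly on the set and the data. Theorem 1 matches it in all cases.

### 1.3 Algorithms and competitive ratios

| Order | Feasible set | Benchmark | Ratio | Theorem |
|---|---|---|---|---|
| random | arbitrary | $B^*$ | $O(1)$ | 1 |
| random | arbitrary | Rademacher complexity | $\Theta(\log T)$ | 2, 5 |
| random | $m$ inequalities | $B^*$ | $O(\log^3(mT))$, in polynomial time | 3 |
| adversarial | $m$ inequalities | $B_{\rm quad}$ | $\exp(\Omega(\sqrt{\log m}))$ | 4 |

The lower bounds are for worst-case sets. We make no claim of computational efficiency for Theorems 1 and 2.

### 1.4 Notation and background

We write $\lesssim$ for inequality up to an absolute constant. A *scale* is an integer power of 2, and $\mathrm{clip}_\tau$ is projection onto $[-\tau,\tau]$.

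Let $S_t=\{i_1,\dots,i_t\}$. We assume examples carry distinct identifiers, so the learner can compute functions of $S_t$ that ignore the arrival order. If necessary it attaches independent uniform tags; given the tagged data set, the order is still uniform.

For $S\subseteq[T]$ and independent uniform signs $\sigma_i$, define
$$\mathrm{Rad}(S)=\mathbb E_\sigma\max_{x\in\mathcal F}\sum_{i\in S}\sigma_i\,b_i\cdot x,\qquad \mathfrak R=\sum_{r=1}^{\lceil\log_2T\rceil}\mathbb E\,\mathrm{Rad}(S_{\min(2^r,T)}).$$
The function $\mathrm{Rad}$ is monotone in $S$. Since $0\in\mathcal F$, Khintchine's inequality gives
$$\max_{x\in\mathcal F}\Big(\sum_{i\in S}(b_i\cdot x)^2\Big)^{1/2}\le 2\sqrt2\,\mathrm{Rad}(S).\tag{1}$$

We use three probabilistic facts.

**(F1)** If $A$ is a uniform $k$-subset of $S$, then $\mathbb E\exp(\sum_{i\in A}z_i)\le(|S|^{-1}\sum_{i\in S}e^{z_i})^k$ for any real $z_i$ (Hoeffding, 1963).

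**(F2)** If $\xi_t\in[0,1]$ is an adapted sequence with conditional means $\bar\xi_t$, then $\mathbb E\exp(\sum_t\xi_t-2\sum_t\bar\xi_t)\le1$. This follows from $e^\xi\le1+2\xi$.

**(F3)** For every $S$ there are nonempty sets $N_k\subset\mathbb R^S$, $k\ge0$, with $|N_k|\le2^{2^k}$, such that for each $x\in\mathcal F$ the vector $(b_i\cdot x)_{i\in S}$ can be written as $u+u'$ with
$$\|u'\|_1+\sum_{k\ge0}2^{k/2}\,\mathrm{dist}_2(u,N_k)\lesssim\mathrm{Rad}(S).$$
This is the theorem of Bednorz and Latała (2014), combined with the majorizing measure theorem (Talagrand, 2014).

Finally, we reduce to linear losses. Our algorithms compute a real number $\hat y_t$ and play any $x_t$ with $a_t\cdot x_t=\Pi_t\hat y_t$, where $\Pi_t$ projects onto the interval $a_t\cdot\mathcal F$. The function $y\mapsto\ell_t(\Pi_ty)+|y-\Pi_ty|$ is convex and 1-Lipschitz. Let $g_t\in[-1,1]$ be a subgradient of it at $\hat y_t$. Then for all $x\in\mathcal F$,
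$$\ell_t(a_t\cdot x_t)-\ell_t(a_t\cdot x)\le g_t(\hat y_t-a_t\cdot x).\tag{2}$$

## 2 Analysis of the General Algorithm

This section constructs an algorithm, Recode, with the following guarantee.

**Theorem 2.** *For every compact convex $\mathcal F$ and every data set, Recode satisfies $\mathbb E[\mathrm{Regret}^*]\lesssim\mathfrak R$.*

We first put the post-hoc solution (F3) into a form that treats each scale separately. For each $S$, fix sets $N_k$ as in (F3), depending only on $\mathcal F$ and the examples in $S$. The *codebook* $\mathcal C(S)$ is their disjoint union, and a codeword $c\in N_k$ has *length* $|c|=2^{k+1}$. Then
$$\sum_{c\in\mathcal C(S)}e^{-|c|}\le\sum_{k\ge0}(2/e^2)^{2^k}<1.\tag{3}$$

For real $y,y'$ let $d_\tau(y,y')=\min(1,(y-y')^2/\tau^2)$. For vectors, let $d_\tau^S$ be the sum of $d_\tau$ over the coordinates in $S$. Since $\sqrt{d_\tau}$ is a metric,
$$d_\tau^S(u,w)\le2d_\tau^S(u,v)+2d_\tau^S(v,w).\tag{4}$$
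Identifying $x$ with $(b_i\cdot x)_i$, define
$$K_\tau^S(x)=\min_{c\in\mathcal C(S)}\big(|c|+d_\tau^S(x,c)\big).$$
Minima of this kind are attained, because only finitely many codewords have length below any given bound.

**Lemma 1.** *For every $S$, every $x\in\mathcal F$ and every $\Delta\ge0$, summing over scales gives*
$$\sum_{\tau\le\Delta}\tau K_\tau^S(x)\lesssim\mathrm{Rad}(S)+\Delta.$$

*Proof.* Write $x=u+u'$ as in (F3), and put $\delta_k=\mathrm{dist}_2(u,N_k)$. Let $k(\tau)$ be the least $k$ with $\delta_k\le2^{k/2}\tau$. By (4),
$$K_\tau^S(x)\le4\cdot2^{k(\tau)}+2d_\tau^S(u',0).$$
For real $z$ we have $\sum_\tau\tau\min(1,z^2/\tau^2)\le4|z|$, so the second term contributes at most $8\|u'\|_1$.

In the first term, scales with $k(\tau)=0$ contribute at most $8\Delta$. Scales with $k(\tau)=k\ge1$ satisfy $\tau<2^{-(k-1)/2}\delta_{k-1}$, so they contribute at most $16\cdot2^{(k-1)/2}\delta_{k-1}$. Now sum over $k$ and apply (F3). ∎

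Recode plays arbitrarily on the first two rounds and then works in epochs. For $h=1,2,4,\dots$, the epoch consists of the rounds $2h<t\le N$, where $N=\min(4h,T)$. Its *pool* is $A=S_h$. Sums over $t$ in this section range over one epoch.

A codeword $v\in\mathcal C(A)$ has values only on the pool. To extend it to round $t$ at scale $\tau$, we decode it in the current codebook:
$$\hat c_t=\operatorname*{arg\,min}_{c\in\mathcal C(S_t)}\big(|c|+d_\tau^A(c,v)\big),\qquad e_t^\tau(v)=\hat c_t(i_t).\tag{5}$$
Ties are broken by a fixed enumeration of the codebook. Thus $\hat c_t$ depends only on $(A,S_t,v,\tau)$.

Let $\Delta_t$ be the least scale that is at least $\max_{x\in\mathcal F}(\sum_{s\le t}(a_s\cdot x)^2)^{1/2}$, or 0 if this maximum is 0. By (1), $\Delta_t\le6\,\mathrm{Rad}(S_t)$. The next lemma is the main step. It says that the online extensions are as good as a post-hoc codebook.

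**Lemma 2.** *Let $v_\tau(x)$ attain $K_\tau^A(x)$, and let*
$$\Gamma=\sup_{x\in\mathcal F}\sum_{\tau\le\Delta_N}\tau\Big(|v_\tau(x)|+\sum_t d_\tau\big(a_t\cdot x,\ e_t^\tau(v_\tau(x))\big)\Big).$$
*Then $\mathbb E[\Gamma\mid S_N]\lesssim\mathrm{Rad}(S_N)$.*

*Proof.* Condition on $S_N$, which fixes $\Delta_N$. Fix $\tau$ and drop it from $d$ and $K$. We prove two inequalities that concern only codewords, and then apply them to all $x$ at once.

*From the pool to the prefix.* Given $S_t$, the pool is a uniform subset of size $h\ge t/4$. Since $e^{-z}\le1-z/2$ on $[0,1]$, (F1) gives
$$\mathbb E\big[e^{-d^A(c,c')}\mid S_t\big]\le e^{-d^{S_t}(c,c')/8}\qquad\text{for }c,c'\in\mathcal C(S_t).$$
By (3), the variable
$$Z_{\tau,t}=\sum_{c,c'\in\mathcal C(S_t)}\exp\Big(\tfrac18d^{S_t}(c,c')-d^A(c,c')-|c|-|c'|\Big)$$
has mean at most 1. Each exponent is at most $\ln Z_{\tau,t}\le Z_{\tau,t}$. Hence, for all $c,c'\in\mathcal C(S_t)$,
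$$d^{S_t}(c,c')\le8\big(d^A(c,c')+|c|+|c'|+Z_{\tau,t}\big).\tag{6}$$

*From the prefix to its last example.* Condition also on $A$, and fix $v\in\mathcal C(A)$ and $c\in\mathcal C(S_N)$. Reveal $i_N,i_{N-1},\dots$ in that order. Just before $i_t$ is revealed, $S_t$ and $\hat c_t$ are known, and $i_t$ is uniform on $S_t\setminus A$, which has at least $h$ elements. So $d(e_t^\tau(v),c(i_t))$ has conditional mean at most $d^{S_t}(\hat c_t,c)/h$.

Apply (F2), and sum over $(v,c)$ with weights $e^{-|v|-|c|}$ as before. This gives a variable $Z'_\tau\ge0$ of mean at most 1 such that, for all $v$ and $c$,
$$\sum_t d\big(e_t^\tau(v),c(i_t)\big)\le\frac2h\sum_t d^{S_t}(\hat c_t,c)+|v|+|c|+Z'_\tau.\tag{7}$$

*Combining the inequalities.* Take any $x$, let $v=v_\tau(x)$, and let $c_t$ attain $K_t:=K^{S_t}(x)$. In particular $K_h=K^A(x)$. By (5) and (4),
$$|\hat c_t|+d^A(\hat c_t,v)\le|c_t|+d^A(c_t,v)\le2(K_t+K_h).$$
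It follows that $d^A(\hat c_t,c_t)\le8(K_t+K_h)$. Also $d^{S_t}(c_t,c_N)\le2(K_t+K_N)$. Applying (6) to $(\hat c_t,c_t)$, and then (4), gives
$$d^{S_t}(\hat c_t,c_N)\lesssim K_h+K_t+K_N+Z_{\tau,t}.$$
Insert this in (7) with $c=c_N$. The epoch has at most $2h$ rounds and $d^{S_N}(x,c_N)\le K_N$, so
$$|v|+\sum_t d\big(a_t\cdot x,e_t^\tau(v)\big)\lesssim K_h+K_N+Z'_\tau+\frac1h\sum_t(K_t+Z_{\tau,t}).$$
Multiply by $\tau$ and sum over $\tau\le\Delta_N$. By Lemma 1, the $K$ terms total $O(\mathrm{Rad}(S_N))$ for every $x$. The $Z$ terms do not depend on $x$, and their expected total is $O(\Delta_N)$. ∎

It remains to aggregate the extensions. We use the Prod update of Cesa-Bianchi, Mansour and Stoltz (2007), whose analysis is recalled in Appendix A.

**Lemma 3.** *Give countably many experts positive weights $w_1(e)$ with sum at most 1. Suppose expert $e$ advises $\delta_t(e)\in[-\beta/2,\beta/2]$. Let $\hat\delta_t$ be the $w_t$-weighted mean of the advice, and set $w_{t+1}(e)=w_t(e)(1-g_t\delta_t(e)/\beta)$. Then for every $e$,*
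$$\sum_tg_t\big(\hat\delta_t-\delta_t(e)\big)\le\beta\ln\frac1{w_1(e)}+\frac1\beta\sum_t\delta_t(e)^2.$$

**Algorithm 1: Recode, one epoch.** For each scale $\tau$, start a copy of Prod with $\beta=6\tau$. Its experts are the pairs $(v,v')\in\mathcal C(A)^2$, with initial weights $e^{-|v|-|v'|}$. On round $t$:

1. Set $\bar e_t^\tau(v)=e_t^\tau(v)$ if $\tau<\Delta_t$, and $\bar e_t^\tau(v)=0$ otherwise.
2. Let expert $(v,v')$ of copy $\tau$ advise $\mathrm{clip}_{3\tau}\big(\bar e_t^\tau(v)-\bar e_t^{2\tau}(v')\big)$.
3. Predict $\hat y_t=\sum_\tau\hat\delta_t^\tau$, and update every copy with $g_t$.

The sum converges, since $|\hat\delta_t^\tau|\le3\tau$ and the terms with $\tau\ge\Delta_t$ vanish.

**Proof of Theorem 2.** Fix an epoch and $x\in\mathcal F$. Let $\delta_t^\tau$ be the advice of the expert $(v_\tau(x),v_{2\tau}(x))$. Rounds with $\Delta_t=0$ contribute nothing. On any other round put
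$$y_t=a_t\cdot x,\qquad \epsilon_\tau=\mathrm{clip}_\tau\big(\bar e_t^\tau(v_\tau(x))-y_t\big),\qquad D_\tau=\epsilon_\tau^2/\tau^2.$$
For $\tau<\Delta_t$, the quantity $D_\tau$ is the term for round $t$ in Lemma 2. At the top scale, $\epsilon_{\Delta_t}=-y_t$. Telescoping gives $y_t=\sum_{\tau<\Delta_t}(\epsilon_\tau-\epsilon_{2\tau})$.

If $D_\tau$ and $D_{2\tau}$ are both less than 1, no clipping is active, and $\delta_t^\tau=\epsilon_\tau-\epsilon_{2\tau}$. Otherwise, both sides of this equation are at most $3\tau$ in absolute value. In either case,
$$\big|\delta_t^\tau-(\epsilon_\tau-\epsilon_{2\tau})\big|+\frac{(\delta_t^\tau)^2}{6\tau}\le8\tau(D_\tau+D_{2\tau}).$$
Summing Lemma 3 over $\tau<\Delta_N$ therefore yields
$$\sum_tg_t(\hat y_t-y_t)\lesssim\Gamma+\sum_t\frac{y_t^2}{\Delta_t}\le\Gamma+2\Delta_N.$$
The last step uses $\sum_ty_t^2/(\sum_{s\le t}y_s^2)^{1/2}\le2(\sum_ty_t^2)^{1/2}$; see McMahan and Streeter (2010, Lemma 5).

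The right side depends on neither $x$ nor the losses. By Lemma 2, its expectation is $O(\mathbb E\,\mathrm{Rad}(S_N))$. By (1), the first two rounds cost $O(\mathrm{Rad}(S_2))$. Summing over epochs and using (2) proves the theorem. ∎

## 3 Competitive Ratios and an Efficient Algorithm

### 3.1 Arbitrary sets and arbitrary regularizers

**Lemma 4.** *We have $\mathfrak R\le5B^*$ and $\mathfrak R\le\lceil\log_2T\rceil\,\mathrm{Rad}([T])$.*

*Proof.* The second bound is monotonicity. For the first, fix a norm and a regularizer $\psi$ with range $R$. The conjugate $\psi^*(\theta)=\max_{x\in\mathcal F}(\theta\cdot x-\psi(x))$ is 1-smooth in the dual norm. Adding the terms $\eta\sigma_ib_i$ to its argument one at a time gives
$$\mathrm{Rad}(S)\le\frac R\eta+\frac\eta2\sum_{i\in S}\|b_i\|_*^2\qquad\text{for every }\eta>0.$$
Take $S=S_t$ and $\eta=\sqrt{T/t}$ to get $\mathbb E\,\mathrm{Rad}(S_t)\le\sqrt{t/T}\,B^*$. Then sum the geometric series. ∎

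Theorem 1 follows from Theorem 2 and Lemma 4.

The random losses $\ell_t(y)=-\sigma_ty$ force expected regret $\mathrm{Rad}([T])$ on any learner, even one that knows the data. So Theorem 2 is optimal up to a constant on each data set for which $\mathfrak R\lesssim\mathrm{Rad}([T])$.

### 3.2 Per-facet learning rates on polytopes

**Theorem 3.** *Let $\mathcal F$ be given as a polytope with $m$ inequalities, or as a linear image of one, and let $T$ be known. There is an algorithm that solves $\mathrm{poly}(m,T)$ linear programs over this polytope, performs polynomially many other operations, and satisfies*
$$\mathbb E[\mathrm{Regret}^*]\lesssim\log^3(mT)\,\mathfrak R\lesssim\log^3(mT)\,B^*.$$

A linear image is handled by pulling the features back to the polytope, which does not change $\mathfrak R$. Working in the affine hull, we may assume $\mathcal F=\{x:s_j(x)\ge0,\ j\le m\}$, where each slack $s_j$ is affine and $\max_{\mathcal F}s_j=1$.

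For each $\theta$, a fixed deterministic LP solver returns a dual solution $\lambda(\theta)\in\mathbb R_+^m$ with
$$\lambda(\theta)\cdot s(x)=\max_{x'\in\mathcal F}\theta\cdot x'-\theta\cdot x\qquad\text{for all }x\in\mathcal F.\tag{8}$$
We use these solutions to rewrite each feature in slack coordinates, and then learn every coordinate separately.

Let $L=\lceil4\ln(mT)\rceil$. For a real sequence $(c_t)$, define the norm
$$\rho(c)=\max\Big(\max_t|c_t|,\ \big(\textstyle\sum_tc_t^2/L\big)^{1/2}\Big).$$
The following lemma is proved in Appendix B.

**Lemma 5.** *There is a rule that sees $c_t$, outputs $z_t\ge0$, then sees $g_t\in[-1,1]$, and guarantees for all $u\in[0,1]$ that*
$$\sum_tg_tc_t(z_t-u)\le8\rho(c)\,(1/m+2Lu).$$

**Algorithm 2: FacetProd.** Divide time into blocks. The block that follows round $N'$ has length $k=\max(1,\lfloor N'/L\rfloor)$, unless it is cut short at $T$. In each block start $m$ copies of the rule of Lemma 5. On round $t$:

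1. Draw a uniform $(k-1)$-subset of $S_{t-1}$, and let $\theta$ be the sum of its features with independent random signs.
2. Average $\frac12(\lambda(\theta-a_t)-\lambda(\theta+a_t))$ over $m^2T^3$ independent draws. Call the result $\tilde c_t$.
3. Give $\tilde c_{t,j}$ to copy $j$, receive $z_{t,j}$, and predict $\hat y_t=\tilde c_t\cdot(z_t-s(0))$.

By (8), every draw represents $a_t$ exactly, so
$$\tilde c_t\cdot(s(x)-s(0))=a_t\cdot x\qquad\text{for all }x\in\mathcal F.\tag{9}$$
Let $c_t$ be the mean of $\tilde c_t$ over the draws. For a block ending at round $N$, put
$$M=\max_{i\in S_N}\ \max_{y\in\mathcal F-\mathcal F}b_i\cdot y\ \le\ 2\,\mathrm{Rad}(S_N).$$
We may assume $M>0$, since otherwise the block incurs no regret.

**Lemma 6.** *Condition on $S_N$. There is $w\in\mathbb R_+^m$ with $\max_{x\in\mathcal F}w\cdot s(x)\le3\,\mathrm{Rad}(S_N)$ such that, with probability at least $1-2(mT)^{-3}$, the block satisfies $\rho((c_{t,j})_t)\lesssim Lw_j$ for all $j$.*

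*Proof.* Fix $j$. For $\sigma\in\{0,\pm1\}^{S_N}$ with $k$ nonzero entries, let
$$f(\sigma)=\lambda_j\Big(\sum_i\sigma_ib_i\Big)+\frac Mm.$$
Evaluating (8) at a point where $s_j=1$ shows $M/m\le f\le kM+M/m$. Let $W_t$ be the mean of $f$ over uniform such $\sigma$ supported in $S_t$, and set $w_j=W_N$. Averaging (8) gives $w\cdot s(x)\le\mathrm{Rad}(S_N)+M$, as required.

*Two entropy bounds.* Let $\nu$ have density $f/W_t\le e^L$ with respect to this uniform law on $S_t$. Jensen's inequality gives
$$\mathbb E_\nu X\le\ln\mathbb E_\nu e^X\le L+\ln\mathbb Ee^X.\tag{10}$$
Put $p=k/t\ge1/(3L)$, $\mu_i=\mathbb E_\nu\sigma_i$, and $q_i=\nu(\sigma_i\ne0)$. The $q_i$ average to $p$.

First take $X=\sum_i\mu_i\sigma_i$, for which $\mathbb Ee^X\le e^{\|\mu\|_2^2/2}$. Then take $X=\sum_{i:\sigma_i\ne0}\ln(q_i/p)$, for which (F1) gives $\mathbb Ee^X\le1$. From (10) we obtain
$$\sum_{i\in S_t}\mu_i^2\le2L,\qquad\sum_{i\in S_t}q_i\ln\frac{q_i}p\le L.\tag{11}$$
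By construction, $c_{t,j}=-W_t\mu_{i_t}/p$. Since $i_t$ is uniform on $S_t$,
$$|c_{t,j}|\le3LW_t,\qquad\mathbb E[c_{t,j}^2\mid S_t]\le\frac{6L^2W_t^2}{k}.\tag{12}$$

*Stability within the block.* If the block has several rounds, then $p\le1/L$. Removing $i_t$ gives $W_{t-1}=W_t(1-q_{i_t})/(1-p)$. Let $\phi(q)=((1-q)/(1-p))^L$. Because $(1-p)^{-L}\le4$ and $(L-1)q(1-q)^{L-2}\le1$, we have $\phi''(q)\le4L/q$.

Thus $4Lq\ln(q/p)-\phi(q)$ is convex on $[0,1]$. Jensen's inequality and (11) give
$$\mathbb E[W_{t-1}^L\mid S_t]\le W_t^L\Big(1+\frac{4L^2}t\Big)\le W_t^Le^{4L/k}.$$
Iterating backward from $N$ gives $\mathbb EW_t^L\le e^{4L}w_j^L$ throughout the block. By Markov's inequality, all $W_t$ are at most $\bar W:=e^5w_j$, except with probability $Te^{-L}$. For a block with one round this is immediate.

*Summing the squares.* Let $\xi_t=c_{t,j}^2\,\mathbf 1[W_t\le\bar W]/(3L\bar W)^2$. By (12), $\xi_t\in[0,1]$, and in reverse time its conditional mean is at most $1/k$. By (F2), $\sum_t\xi_t\le L+2$ except with probability $e^{-L}$.

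When both events hold, $\rho((c_{t,j})_t)\lesssim L\bar W$. A union bound over $j$ finishes the proof. ∎

**Proof of Theorem 3.** By (2), (9) and Lemma 5, the regret in a block is at most
$$8\max_{x\in\mathcal F}\sum_j\rho\big((\tilde c_{t,j})_t\big)\big(1/m+2Ls_j(x)\big),\tag{13}$$
whatever the losses are. Every sampled vector has entries of size at most $TM$. With $m^2T^3$ draws, this gives $\mathbb E\sum_j\rho((\tilde c_{t,j}-c_{t,j})_t)\le M$. Replacing $\tilde c$ by $c$ in (13) therefore costs $O(LM)$ in expectation.

Since $\max_{\mathcal F}s_j=1$, each $w_j$ is at most $3\,\mathrm{Rad}(S_N)$. So on the event of Lemma 6, the resulting expression is $O(L^2\,\mathrm{Rad}(S_N))$. Off that event it is $O(LmT^{3/2}M)$, which contributes $O(LM)$ in expectation.

Finally, only $O(L)$ blocks end in each interval $[2^{r-1},2^r]$. The total is $O(L^3\mathfrak R)$. ∎

### 3.3 Without shuffling, polytopes are hard

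A binary tree of experts, as in Littlestone (1988), is hard when its features arrive from root to leaf. That construction uses exponentially many coordinates. We show that a much smaller linear program has the same effect.

**Theorem 4.** *For each $T=2^d$, $d\ge2$, there is a polytope with $m\le\exp(O(\log^2T))$ inequalities with the following property. For every algorithm there is a fixed sequence of features and losses $\ell_t(y)=\pm y$ on which*
$$\mathbb E[\mathrm{Regret}]\ge T\qquad\text{and}\qquad B_{\rm quad}\lesssim\sqrt T\log T.$$

By Theorem 1, shuffling these same features would allow regret $O(\sqrt T\log T)$.

*Proof.* Choose a prime $q\in[2dT,4dT]$, and identify $[T]$ with $\{0,1\}^d\subset\mathbb F_q^d$. For $\epsilon\in\{\pm1\}^T$ and $0\le t\le T$, let $P_t^\epsilon$ be the multilinear polynomial over $\mathbb F_q$ whose values on $[T]$ are $\epsilon_1,\dots,\epsilon_t,0,\dots,0$. A *query* is a pair $(t,r)$ with $r\in\mathbb F_q^d$. The string $\epsilon$ answers it with $P_t^\epsilon(r)$.

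*The polytope.* A point $x\in\mathcal F$ assigns to each set of at most four queries a distribution on the answer tuples that some string produces. These distributions must be consistent under marginalization. This is a relaxation in the style of Sherali and Adams (1990). Its only inequalities are nonnegativity constraints, and there are at most $((T+1)q^{d+1}+1)^4=\exp(O(d^2))$ of them. Each string $\epsilon$ gives a point $x^\epsilon\in\mathcal F$. We write $\Pr_x$ and $\mathbb E_x$ for statements that involve at most four queries.

*The sequence.* Draw $\epsilon$ uniformly. Let $E_t(r)$ be the event that the answer to $(t,r)$ equals $P_t^\epsilon(r)$. Let $\beta_t\in\{\pm1\}$ be the answer to $(t,t)$. Define
$$a_t\cdot x=\mathbb E_r\,\mathbb E_x\big[\beta_t\mathbf 1_{E_{t-1}(r)}\big],\qquad\ell_t(y)=-\epsilon_ty,$$
where $r$ is uniform. The feature $a_t$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$, so every learner has expected loss 0. The point $x^\epsilon$ has loss $-T$. It remains to bound $B_{\rm quad}$ for every $\epsilon$.

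*A disagreement is rarely undone.* We claim that for all $x\in\mathcal F$,
$$\mathbb E_r\Pr_x[E_t(r)\wedge\neg E_t(t)]\le d/q.\tag{14}$$
The proof is the soundness argument of the sum-check protocol (Lund et al., 1992). Let $r^j$ agree with $r$ in its first $j$ coordinates, and with the point $t$ in the others. Applying the union bound to three queries at a time bounds the left side of (14) by
$$\sum_{j=1}^d\mathbb E_r\Pr_x[E_t(r^j)\wedge\neg E_t(r^{j-1})].$$
Fix $j$ and all coordinates of $r$ except $r_j$. Both $r^j$ and $r^{j-1}$ lie on one line in direction $j$. The answers at these points are determined by the answers at positions 0 and 1 of that line, whose joint law does not depend on $r_j$. Given the latter answers, the discrepancy from $P_t^\epsilon$ is an affine function on the line. The event requires this function to be nonzero somewhere and to vanish at $r_j$, which happens for at most one value of $r_j$. This proves (14).

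Now let
$$u_t=\mathbb E_r\Pr_x[E_t(r)],\qquad v_t=\mathbb E_r\Pr_x[E_{t-1}(r)\wedge E_t(t)].$$
On the event $E_t(t)$, the events $E_{t-1}(r)$ and $E_t(r)$ coincide. Since $d/q\le1/(2T)$, (14) gives
$$u_t-\frac1{2T}\le v_t\le\min(u_t,u_{t-1}).$$
So $u_t\in[0,1]$ rises by at most $1/(2T)$ per step, and has total variation at most 2. Moreover $\epsilon_ta_t\cdot x=2v_t-u_{t-1}$. Hence, for every $x\in\mathcal F$, the sequence $(\epsilon_ta_t\cdot x)_t$ is bounded by 1 and has total variation at most 8.

*The post-hoc matrix.* For a dyadic interval $I\subseteq[T]$, let $\mu_I$ be the average of $\epsilon_ta_t$ over $I$. Put $w_{[T]}=\mu_{[T]}$, and otherwise $w_I=\mu_I-\mu_{\mathrm{parent}(I)}$.

Let $y\in\mathcal F-\mathcal F$. For siblings $I,I'$, the sum $|w_I\cdot y|+|w_{I'}\cdot y|$ equals $|(\mu_I-\mu_{I'})\cdot y|$. This is at most the variation of $\epsilon_ta_t\cdot y$ within their parent. So $\sum_I|w_I\cdot y|\le16$ on each level, and $\sum_I(w_I\cdot y)^2\le256(d+1)$ overall.

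Take $Q=\sqrt T\sum_Iw_Iw_I^\top+\gamma\,\mathrm{Id}$ with $\gamma\downarrow0$. Since $\epsilon_ta_t=\sum_{I\ni t}w_I$ has $d+1$ terms, Cauchy–Schwarz gives $a_t^\top Q^{-1}a_t\le(d+1)/\sqrt T$. Thus $B_{\rm quad}\le129(d+1)\sqrt T$. ∎

### 3.4 The logarithm against Rademacher complexity is necessary

**Theorem 5.** *For each $T=4^d$, $d\ge1$, there is a convex set $\mathcal F$ on which every algorithm has, for some data set,*
$$\mathbb E[\mathrm{Regret}^*]\ge d/2\qquad\text{although}\qquad\mathrm{Rad}([T])\le3.$$

*Proof.* We hide the labels by secret sharing (Shamir, 1979). Identify $\mathbb F_{2^T}$ with $\{\pm1\}^T$ by any bijection, and fix distinct nonzero field elements $\alpha_1,\dots,\alpha_T$. Consider tuples $P=(P_k)_{d<k\le2d}$ of univariate polynomials with $\deg P_k\le2^k$. Let $\xi_k^P\in\{\pm1\}^T$ correspond to $P_k(0)$.

The coordinates of our space are the pairs $(i,u)$ with $i\in[T]$ and $u=(u_k)_{d<k\le2d}$ a tuple of field elements. Let $\mathcal F$ be the convex hull of 0 and the vectors
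$$x^P(i,u)=\sum_k2^{-k}\,\xi_k^P(i)\ \mathbf 1\big[u_j=P_j(\alpha_i)\text{ for all }j\le k\big].$$
Draw $P$ uniformly, and let $b_i$ be the basis vector at $(i,(P_k(\alpha_i))_k)$.

Suppose $P'$ first differs from $P$ at level $k$. On the data, $x^{P'}$ equals $\sum_{j<k}2^{-j}\xi_j^P$ plus a remainder. Distinct polynomials of degree at most $2^k$ agree at no more than $2^k$ points. So the remainder has at most $2^k$ nonzero entries, each of size at most $2^{1-k}$. Therefore
$$\mathrm{Rad}([T])\le\sqrt T\sum_{k>d}2^{-k}+2\le3.$$

Use zero losses up to round $2^d$. For $2^{k-1}<t\le2^k$, use $\ell_t(y)=-\xi_k^P(i_t)\,y$. At that time the learner has seen at most $2^k$ values of $P_k$, which are jointly independent of $P_k(0)$. Earlier losses reveal only other coordinates of $\xi_k^P$. So the learner's expected loss is 0.

The point $x^P$ has expected loss $-2^{-k}$ on each of these $2^{k-1}$ rounds. Each of the $d$ levels thus contributes regret $1/2$, and some $P$ attains at least the average. ∎

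## 4 Related work

Adaptive quadratic regularization is due to McMahan and Streeter (2010) and to Duchi, Hazan and Singer (2011). Later work gives a common framework (Gupta, Koren and Singer, 2017), identifies the geometries in which diagonal methods are minimax optimal (Levy and Duchi, 2019), and treats particular sets such as the operator-norm ball (Jiang et al., 2026). Cutkosky (2020) handles arbitrary convex sets, given an increasing sequence of norms. We know of no earlier constant ratio against the best regularizer that holds on every convex set.

Foster, Rakhlin and Sridharan (2017) use our protocol with adversarial order. They compete with Rademacher complexity up to a martingale constant of the underlying norm. With shuffled features, Theorem 2 needs no such constant. Theorem 4 shows that in adversarial order the best ratio can be super-polylogarithmic in the number of facets.

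When the features, or their distribution, are known in advance, Rademacher complexity was already known to govern regret (Cesa-Bianchi and Shamir, 2011; Rakhlin, Sridharan and Tewari, 2011). Theorem 5 separates the case of known features from ours.

The closest work has i.i.d. features from an unknown distribution and adversarial labels. Lazaric and Munos (2009) obtain regret $O(\sqrt{dT\log T})$ for VC dimension $d$, using covers built from earlier epochs, and our epochs follow theirs. Wu et al. (2023) introduce the expected worst-case regret that we bound. They control it by VC and fat-shattering dimensions, with additional logarithmic factors. Wu, Sima and Szpankowski (2024) give an oracle-efficient algorithm with regret $\tilde O(T^{3/4})$ for VC classes. Those bounds use worst-case dimensions of the class, whereas ours use the complexity of the unknown data set itself.

Several of our tools have precedents. Re-solving an offline problem on each prefix appears in random-order packing (Kesselheim et al., 2014) and in one-inclusion prediction (Haussler, Littlestone and Warmuth, 1994). Reverse-time concentration for such predictors is used by Wu et al. (2023) and Aden-Ali et al. (2023). Online chaining is developed by Gaillard and Gerchinovitz (2015), among others. The first bound in (11) is a form of the level-one inequality for Boolean functions; see Impagliazzo, Moore and Russell (2014). To our knowledge, the decoding argument of Lemma 2 and the use of subsampled dual solutions in Lemma 6 are new.

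## 5 Conclusions

With shuffled features, the shape of the feasible set is no obstacle to adaptive bound optimization. One algorithm is constant-competitive with every strongly convex regularizer on every convex set. On polytopes, per-coordinate learning rates achieve this up to logarithms, provided the coordinates are the slacks and the features are rewritten by dual solutions. In adversarial order, neither guarantee is possible.

Three questions remain. Can a constant ratio be achieved with only a linear optimization oracle? Can it be achieved when $x_t$ must be chosen before $a_t$ is seen? And in adversarial order, can the ratio on a polytope be polynomial in its number of facets?

## A Proof of Lemma 3

On round $t$ the total weight is multiplied by $1-g_t\hat\delta_t/\beta$. So the logarithm of the final total weight is at most $-\sum_tg_t\hat\delta_t/\beta$.

For $|z|\le1/2$ we have $\ln(1+z)\ge z-z^2$. So the logarithm of the final weight of $e$ is at least
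$$\ln w_1(e)-\frac1\beta\sum_tg_t\delta_t(e)-\frac1{\beta^2}\sum_t\delta_t(e)^2.$$
Comparing the two bounds proves the lemma. ∎

## B Proof of Lemma 5

Initial rounds with $c_t=0$ may be ignored. Afterwards, let $\beta$ be the least scale that is at least $2\rho(c_1,\dots,c_t)$. Whenever $\beta$ changes, begin a new phase with $z_t=1/m$. Within a phase, set $z_{t+1}=z_t(1-g_tc_t/\beta)$.

Let $z'$ be the value after the last update of a phase. Telescoping over the phase gives $\sum_tg_tc_tz_t=\beta(1/m-z')$. As in Appendix A, and since $\sum_tc_t^2\le L\beta^2/4$,
$$-\sum_tg_tc_t\le\beta\ln(mz')+L\beta/4.$$
For $u\in[0,1]$ we have $u\ln z'\le z'$, and also $\ln m\le L$. So the regret of the phase is at most $\beta(1/m+2Lu)$. The values of $\beta$ over all phases sum to at most $8\rho(c)$. ∎
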